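# A short proof that the accumulated regional density dissimilarity is asymptotically normal

Claude

*Autonomous unpublished manuscript*

**Abstract**

The drift detector NN-DVI of Liu, Lu, Liu and Zhang compares two time windows through a nearest neighbor-based distance $d^{nnps}$. Its significance test rests on the theorem that this distance is asymptotically normal when there is no drift. The published argument, however, treats overlapping neighborhoods as independent. This paper gives a short, self-contained proof in three steps. The first is a counting bound for the neighborhood weights. The second reveals the window labels one at a time and shows that the accumulated conditional variance concentrates. The third shows that different neighborhoods cannot cancel one another's fluctuations. The proof holds for every fixed number $k$ of neighbors, every distance function and every dimension. Separate extensions cover growing $k$ and shuffling with fixed window sizes. Examples show that the theorem is false if $k$ may grow without restriction.

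*Keywords:* concept drift, nearest neighbors, two-sample test, central limit theorem

## 1. Introduction

A distribution-based drift detector measures the discrepancy between two windows of a data stream and raises an alarm when chance cannot explain it. Its threshold therefore depends on the null distribution of the discrepancy. For NN-DVI, Liu et al. [14, Theorem 4] state that this distribution is normal under two conditions: the pooled sample size tends to infinity, and no single instance dominates a neighborhood.

Their argument applies Lyapunov's theorem inside each neighborhood, computes half-normal moments, and applies Lyapunov's theorem again across neighborhoods. It meets two obstacles:

1) For fixed $k$, a typical neighborhood has bounded size, so its count does not become normal.

2) Neighborhoods share instances, so their contributions are dependent. In an isolated cluster of $k+1$ instances, all $k+1$ contributions are equal.

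This paper works directly with the window labels, which are independent in the model of [14]. The resulting proof has the following features:

- It takes one limit and needs no half-normal moments.
- Its tools are the Cauchy–Schwarz and Bessel inequalities, Taylor's formula and the continuity theorem for characteristic functions. It cites no central limit theorem and no lemma of [14].
- It needs no geometry and no bound on the size of a neighborhood.

In [14], $k$ is an input parameter and only the sample size is sent to infinity. Theorem 1 proves that statement in full. The stronger reading in which $k$ grows arbitrarily is false, and Theorem 2 gives ranges in which it holds.

Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 contains the whole proof of the main theorem. Section 5 gives the extensions, Section 6 tests the hypotheses on examples, and Section 7 concludes.

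## 2. Literature Review

### 2.1. Null Distributions of Related Statistics

Schilling [16] and Henze [12] proved asymptotic normality for the number of nearest neighbor pairs that lie in the same sample. Denser graphs and growing $k$ were treated by Zhu and Chen [18], Kanekar [13] and Athreya et al. [1]. In particular, [1] finds the range $k=o(n)$ for balanced samples, which reappears in Theorem 2. These statistics are quadratic in the labels, whereas $d^{nnps}$ is a sum of absolute values. Biau and Györfi [3] studied a sum of absolute differences, but over disjoint cells. For $d^{nnps}$ itself, we know of no argument other than the one in [14].

### 2.2. Normal Approximation for Dependent Sums

The most direct repair of [14] would cite a dependency graph theorem [2]. This imports Stein's method and still needs a lower bound on the variance. It also misses part of the theorem, because one instance may belong to every neighborhood, and then the natural dependency graph is complete. More flexible forms of Stein's method [6, 9, 11] likewise leave the variance and their error terms to be estimated.

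The general devices used below are known. Identity (1) is the discrete Clark formula [15], and the inequality beside it is due to Efron and Stein [10]. Applying that inequality to a random variance is the idea of second-order Poincaré inequalities [7, 11], and Clark-type formulas are used for normal approximation in [9]. The end of Lemma 2 is the classical proof of the martingale central limit theorem [4]. The charging argument in Lemma 1 is that of Chiba and Nishizeki [8]. What is specific to this paper is estimate (4), in which the weights of [14] absorb large neighborhoods, together with the variance lower bounds.

## 3. Preliminary

Fix $\delta\in(0,1/2]$. Let $\varepsilon_1,\dots,\varepsilon_n$ be independent signs with $\mathbf P(\varepsilon_j=1)=p_j\in[\delta,1-\delta]$. Let $s_j$ be the standard deviation of $\varepsilon_j$, and put $\xi_j=(\varepsilon_j-\mathbf E\varepsilon_j)/s_j$. Then $2\delta\le s_j^2\le1$ and $|\xi_j|\le\delta^{-1/2}$. We write $\|F\|=(\mathbf EF^2)^{1/2}$.

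**Definition 1.** (*Difference Operators*) For a function $F$ of the signs,
$$\partial_jF=\tfrac12\big(F|_{\varepsilon_j=1}-F|_{\varepsilon_j=-1}\big),\qquad \nabla_jF=s_j\partial_jF,\qquad G_jF=\mathbf E[\nabla_jF\mid\varepsilon_1,\dots,\varepsilon_{j-1}].$$

The function $F$ equals its average over $\varepsilon_j$ plus $\xi_j\nabla_jF$. Hence, when the signs are revealed in order, the $j$-th sign changes the conditional mean of $F$ by $\xi_jG_jF$. These increments are orthogonal, so
$$F-\mathbf EF=\sum_j\xi_jG_jF,\qquad \mathbf{Var}\,F=\sum_j\|G_jF\|^2\le\sum_j\|\nabla_jF\|^2. \tag{1}$$

Also, $\nabla_lG_jF$ equals $G_j\nabla_lF$ for $l<j$ and is zero for $l\ge j$. Finally, the products $\xi_j\xi_l$ with $j<l$ are centered and orthonormal, and $\mathbf E[F\xi_j\xi_l]=\mathbf E\nabla_l\nabla_jF$.

## 4. Asymptotic Normality of $d^{nnps}$

Section 4.1 rewrites the distance in terms of signs. Section 4.2 proves three lemmas and deduces the theorem.

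### 4.1. Modelling the Distance as a Function of Labels

Let $\mathbf D=\{d_1,\dots,d_n\}$ and $1\le k<n$. Let $L_i$ be the set of indices of the $k$ nearest neighbors of $d_i$. This section uses only that $|L_i|=k$ and $i\notin L_i$, so the distance function and the tie-breaking rule are arbitrary.

**Definition 2.** (*Neighborhoods and Weights*) As in [14], two instances are neighbors if either one lists the other. Put
$$\mathcal K_i=\{i\}\cup L_i\cup\{j:i\in L_j\},\qquad m_i=|\mathcal K_i|,\qquad u_i=\Big(\sum_{j\in\mathcal K_i}\frac1{m_j}\Big)^{-1}.$$
The weights are $a_{ij}=u_i/m_j$ for $j\in\mathcal K_i$, and $a_{ij}=0$ otherwise.

Thus $j\in\mathcal K_i$ if and only if $i\in\mathcal K_j$, and $\sum_ja_{ij}=1$. With $\kappa=2k+1$, we have $\sum_im_i\le\kappa n$.

Split $\mathbf D$ into windows $A$ and $B$. Give $d_j$ the label $\varepsilon_j=1$ if $d_j\in A$, and $\varepsilon_j=-1$ otherwise. In [14, Definitions 11–13], the instance $d_j$ carries $Q/m_j$ copies of the particle of $d_i$ whenever $j\in\mathcal K_i$. The common factor $Q$ cancels from the distance, leaving
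$$d^{nnps}=\frac Tn,\qquad T=\sum_if_i,\qquad f_i=|S_i|,\qquad S_i=\sum_ja_{ij}\varepsilon_j. \tag{2}$$

**Example 1.** For a path of four instances with labels $(1,1,-1,-1)$, we get $(S_i)=(1,\frac37,-\frac37,-1)$. Hence $d^{nnps}=\frac57$, in agreement with [14, Example 6].

The null model is that of [14, Section 4.3]: the pooled sample is held fixed and the labels are independent, as in Section 3. The sample and the $p_j$ may change with $n$, but $\delta$ does not.

**Definition 3.** (*No Dominant Instance*) Condition (C) holds if $a_{ij}\le1-\delta$ for all $i,j$.

**Remark.** Condition 2 of [14] forbids one multiplicity from being much larger than all the others. It implies (C) for a suitable $\delta$: if the largest weight in a row is at most $R$ times the second largest, then it is at most $R/(R+1)$.

### 4.2. The Null Distribution of the Distance

Write
$$\sigma^2=\mathbf{Var}\,T,\qquad U=\max_iu_i,\qquad M=\sum_im_iu_i.$$

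**Lemma 1.** *$U^3\le\kappa n$ and $U^2\le M\le\kappa^2n$.*

**Proof.** By definition, $u_i\le m_h$ for every $h\in\mathcal K_i$. Taking $h=i$ gives $U^2\le M$. By Cauchy–Schwarz,
$$u_i^2\le m_i^2\le\Big(\sum_{j\in\mathcal K_i}\frac1{m_j}\Big)\Big(\sum_{j\in\mathcal K_i}m_j\Big)\le\frac{\kappa n}{u_i}.$$

Finally, $M$ is the sum of $u_i$ over the ordered pairs $(i,j)$ with $j\in\mathcal K_i$. Charge such a pair to $h=i$ if $j\in\{i\}\cup L_i$, and to $h=j$ otherwise. Each $h$ receives at most $\kappa$ pairs, each worth at most $m_h$. Hence $M\le\kappa\sum_hm_h\le\kappa^2n$. ∎

**Lemma 2.** *If $U^2M/\sigma^4\to0$, then $W=(T-\mathbf ET)/\sigma$ converges in distribution to $N(0,1)$.*

**Proof.** Put $g_j=G_jT$ and $V=\sum_jg_j^2$, so that $\mathbf EV=\sigma^2$. Since $|\nabla_jf_i|\le a_{ij}$, we have $|g_j|\le\sum_{i\in\mathcal K_j}u_i/m_j\le U$. Therefore
$$|\nabla_l(g_j^2)|\le2U|\nabla_lg_j|\le2U\sum_i|G_j\nabla_lf_i|.$$
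The term $G_j\nabla_lf_i$ vanishes unless $j,l\in\mathcal K_i$. By (1), $\sum_j\|G_j\nabla_lf_i\|^2=\mathbf{Var}(\nabla_lf_i)\le a_{il}^2$. Cauchy–Schwarz over $j\in\mathcal K_i$ now gives
$$\|\nabla_lV\|\le2U\sum_{i\in\mathcal K_l}\sqrt{m_i}\,a_{il}. \tag{3}$$
Apply (1) to $V$ and Cauchy–Schwarz to (3). Since $m_la_{il}^2=u_ia_{il}$, we obtain
$$\mathbf{Var}\,V\le4U^2\sum_lm_l\sum_im_ia_{il}^2=4U^2M. \tag{4}$$
Hence $V/\sigma^2\to1$ in probability. Also $U/\sigma\to0$, because $U^2\le M$.

Let $h_j=g_j/\sigma$ if $g_1^2+\dots+g_j^2\le2\sigma^2$, and $h_j=0$ otherwise. Then $h_j$ depends only on $\varepsilon_1,\dots,\varepsilon_{j-1}$, and $\sum_jh_j^2\le2$. Fix a real $t$ and put
$$Z_j=\prod_{l\le j}\exp\big(\mathrm it\,\xi_lh_l+t^2h_l^2/2\big),\qquad\text{so that } Z_0=1,\quad |Z_j|\le e^{t^2}.$$
By Taylor's formula, $\mathbf E[Z_j\mid\varepsilon_1,\dots,\varepsilon_{j-1}]=Z_{j-1}+O(|h_j|^3)$, with a constant depending only on $t$ and $\delta$. Summing gives $\mathbf EZ_n=1+O(U/\sigma)\to1$.

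On the event $V\le2\sigma^2$, we have $Z_n=\exp(\mathrm itW+t^2V/(2\sigma^2))$. So $Z_n-e^{\mathrm itW+t^2/2}$ is bounded and tends to zero in probability. It follows that $\mathbf Ee^{\mathrm itW}\to e^{-t^2/2}$. ∎

**Lemma 3.** *Under* (C),
$$\sigma^2\ge\sum_{j<l}\big(\mathbf E[T\xi_j\xi_l]\big)^2\ge\frac{\delta^{4\kappa}}{8\kappa^2}\,n.$$

**Proof.** The first inequality is Bessel's. For $j\ne l$, write $S_i=a\varepsilon_j+b\varepsilon_l+y$, where $a=a_{ij}$ and $b=a_{il}$. Then $\partial_jf_i$ is $b\varepsilon_l+y$ clipped to $[-a,a]$, and so
$$\partial_l\partial_jf_i=\tfrac12\,\mathrm{length}\big([y-b,y+b]\cap[-a,a]\big)\ge0. \tag{5}$$
Thus every $c_{ijl}=\mathbf E[f_i\xi_j\xi_l]$ is nonnegative, and
$$\sum_{j<l}\Big(\sum_ic_{ijl}\Big)^2\ge\sum_i\sum_{j<l}c_{ijl}^2.$$

At least $n/2$ indices $i$ have $m_i\le2\kappa$. For such an $i$, let $j,l$ carry the two largest weights $a\ge b$ of row $i$. By (C), $b\ge\delta/m_i$. Choose the other $m_i-2$ signs one at a time, each opposite to the running sum. This configuration has $|y|\le b$ and probability at least $\delta^{m_i-2}$. On it, (5) is at least $b/2$. Hence
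$$c_{ijl}\ge s_js_l\,\delta^{m_i-2}\,\frac b2\ge\frac{\delta^{m_i}}{m_i}\ge\frac{\delta^{2\kappa}}{2\kappa}.$$
Square and sum over these $i$. ∎

**Theorem 1** ([14, Theorem 4]). *Assume* (C). *Let $k$ be fixed, or more generally let $k=o(\log n)$. Then, as $n\to\infty$,*
$$\frac{d^{nnps}-\mathbf E\,d^{nnps}}{\sqrt{\mathbf{Var}\,d^{nnps}}}\longrightarrow N(0,1)\quad\text{in distribution.} \tag{6}$$

**Proof.** Lemmas 1 and 3 give $U^2M/\sigma^4\le64\,\kappa^{20/3}\delta^{-8\kappa}n^{-1/3}\to0$. Apply Lemma 2. ∎

## 5. Larger Neighborhoods and Fixed Window Sizes

The main theorem is now proved. This section reuses its lemmas in two further settings.

### 5.1. Letting $k$ Grow

Only the variance bound needs substantial improvement. Part (b) below uses Stone's cone argument [17] and the change of measure of Chapman and Robbins [5], both written out in full.

**Theorem 2.** *Suppose that all $p_j$ are equal. Then* (6) *holds in each of the following cases:*

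*(a) condition* (C) *holds and $k=o(n^{1/32})$;*

*(b) the instances are distinct points of a fixed finite-dimensional normed space, neighbors are determined by the norm, and $k=o(n)$.*

**Proof.** Reversing all labels leaves $T$ unchanged, so assume $\nu=\mathbf E\varepsilon_j\ge0$. Write $s=s_j$. The function $\partial_jf_i$ is odd and nondecreasing in the labels. It has mean zero for fair signs, and so
$$\mathbf E\,\partial_jf_i\ge0\quad\text{for any independent labels with nonnegative means.} \tag{7}$$

*(a)* Let $\Pi$ be the orthogonal projection onto the span of the $\xi_j$ and the $\xi_j\xi_l$ with $j<l$. By (5) and (7), each $\Pi f_i$ has nonnegative coefficients. Hence $\sigma^2\ge\sum_i\|\Pi f_i\|^2$.

For $x,y\in[0,1]$ we have $(x-y)(x^2-y^2)\ge\frac12(x^2-y^2)^2$. Apply this to two independent copies of $f_i$. Since $S_i^2-\mathbf ES_i^2$ lies in the span,
$$\tfrac12\mathbf{Var}(S_i^2)\le\mathbf{Cov}(f_i,S_i^2)\le\|\Pi f_i\|\sqrt{\mathbf{Var}(S_i^2)}.$$
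If $a\ge b$ are the two largest weights of row $i$, then $S_i^2$ has a coefficient $2s^2ab$. Hence $\|\Pi f_i\|\ge s^2ab\ge2\delta^2/m_i^2$. Jensen's inequality gives $\sigma^2\ge4\delta^4n/\kappa^4$. By Lemma 1, $U^2M/\sigma^4=O((\kappa^{32}/n)^{1/3})\to0$, and Lemma 2 applies.

*(b)* Partition the unit sphere into $\gamma$ sets of diameter less than 1. Split $I_h=\{j:h\in L_j\}$ into $\gamma$ classes according to the direction of $d_j-d_h$. Suppose that $j,l$ are in one class, at distances $r\le r'$ from $d_h$. Then the distance from $d_j$ to $d_l$ is less than $r+(r'-r)=r'$, so $j\in L_l$. Each class therefore consists of pairwise neighbors. It has at most $k$ members, since its farthest member lists all the others and $h$.

With $\Gamma=\gamma+2$, it follows that
$$k<m_i\le\Gamma k,\qquad \Gamma^{-1}\le u_i\le\Gamma,\qquad \frac1{\Gamma^2k}\le a_{ij}\le\frac\Gamma k\quad(j\in\mathcal K_i).$$
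Thus $U^2M=O(kn)$, and it suffices to show that $\sigma^2/n$ is bounded away from zero. The nonzero weights of a row differ by a factor at most $\Gamma$, so (C) holds after decreasing $\delta$.

Put $\lambda=2\gamma\Gamma^2(1+\sqrt\Gamma)$ and $\theta=\lambda/\sqrt k$. If $\theta>2\delta$, then $k$ is bounded by a constant and Lemma 3 suffices. So assume $\theta\le2\delta$.

The sizes $|I_h|$ average $k$ and are at most $\gamma k$. Hence at least $n/(2\gamma)$ indices $h$ have $|I_h|\ge k/2$. For each of them, choose a class $C_h$ with at least $k/(2\gamma)$ members. Raise the means of the labels in $C_h$ from $\nu$ to $\nu+\theta\le1$. The new law has density
$$\rho=\prod_{j\in C_h}(1+\theta\xi_j/s),\qquad\text{with}\quad\mathbf E\rho^2\le e^{\lambda^2/(2\delta)}.$$

The derivative of $\mathbf Ef_i$ with respect to the mean of $\varepsilon_j$ is $\mathbf E\,\partial_jf_i$. So, by (7), no $\mathbf Ef_i$ decreases. For $i\in C_h$ we have $C_h\subseteq\mathcal K_i$, and therefore
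$$\mathbf E[\rho f_i]\ge\mathbf E[\rho S_i]\ge\nu+\frac{1+\sqrt\Gamma}{\sqrt k},\qquad \mathbf Ef_i\le\nu+\sqrt{\mathbf{Var}\,S_i}\le\nu+\frac{\sqrt\Gamma}{\sqrt k}.$$
Consequently $\mathbf{Cov}(T,\rho)\ge\sqrt k/(2\gamma)$. By (1), this covariance equals $\sum_{j\in C_h}\mathbf E[g_jG_j\rho]$. Cauchy–Schwarz gives
$$\frac k{4\gamma^2}\le e^{\lambda^2/(2\delta)}\sum_{j\in C_h}\|g_j\|^2.$$
Each $j$ lies in at most $k$ of the sets $C_h$, because $j\in C_h$ forces $h\in L_j$. Summing over $h$ yields $\sigma^2\ge e^{-\lambda^2/(2\delta)}n/(8\gamma^3)$. ∎

### 5.2. Shuffling with Fixed Window Sizes

Algorithm 2 of [14] shuffles the instances while preserving the window sizes. We reach this model by conditioning on the number of positive labels, as is customary for graph-based tests [18].

**Theorem 3.** *Let $A$ be a uniformly random subset of $\mathbf D$ of size $n_A$, where $n_A/n\in[\delta,1-\delta]$. Assume either that $k$ is fixed and* (C) *holds, or that $n_A=n/2$ in the setting of Theorem 2(b). Then $d^{nnps}$, after deterministic centering and scaling, converges in distribution to $N(0,1)$.*

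**Proof.** Start with independent labels having $p_j=n_A/n$. Put
$$X=n^{-1/2}\sum_j\xi_j,\qquad\beta=\mathbf E[TX],\qquad F=T-\mathbf ET-\beta X,\qquad\tau=\|F\|.$$
Both $|\beta|$ and $\tau$ are at most $\sigma\le U\sqrt n$. Also $|\beta|\le n^{-1/2}\sum_{i,j}a_{ij}=\sqrt n$.

The ratio $\tau^2/n$ is bounded away from zero. In the first case this follows from Lemma 3, since $F$ and $T$ have the same coefficients on the $\xi_j\xi_l$. In the second case $\beta=0$ by symmetry, so $\tau=\sigma$. In both cases $U^2M=o(n^2)$.

Adding $c\sum_j\varepsilon_j$ to $T$ shifts each $g_j$ by $cs_j$ and leaves $\nabla_lg_j$ unchanged. For $c=O(U)$, the proof of Lemma 2 therefore applies to the new sum, with its own variance in place of $\sigma^2$. Up to centering and scaling, $xF/\tau+yX$ is such a sum for any fixed $x\ne0$ and $y$, and that sum has variance at least $\tau^2$. The case $x=0$ is the ordinary central limit theorem. Since $F$ and $X$ are uncorrelated, the Cramér–Wold device shows that $(F/\tau,X)$ converges to a pair of independent standard normal variables.

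Now move a uniformly chosen set of instances out of the overfull window so that $|A|=n_A$, and call the new statistic $T^*$. By symmetry, $T^*$ has the shuffled law and is independent of $X$. Given $X$, each instance moves with probability at most $|X|/(2\sqrt n)$. Moving $d_j$ changes $T$ by at most $2\sum_ia_{ij}$. Hence
$$\mathbf E\big[\,|T^*-\mathbf ET-F|\;\big|\;X\big]\le2\sqrt n\,|X|.$$
Condition on $|X|\le\eta$, for fixed $\eta>0$. This changes neither the law of $T^*$ nor the limit law of $F/\tau$. So, for each real $t$,
$$\limsup_{n\to\infty}\big|\mathbf Ee^{\mathrm it(T^*-\mathbf ET)/\tau}-e^{-t^2/2}\big|=O(|t|\eta).$$
Let $\eta\to0$. ∎

## 6. Evaluating the Hypotheses

In the examples below the labels are independent and fair, and $Z,Z_1,Z_2,\dots$ denote independent standard normal variables. Each example has a nondegenerate limit that is not normal. By the convergence of types theorem, no other centering and scaling can give $N(0,1)$.

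**Example 2.** (*Condition (C) cannot be dropped*) Let $k=1$, let $d_1$ be the origin, and let the other instances be orthonormal vectors. Put $Y=\varepsilon_1\sum_{i>1}\varepsilon_i$. Then
$$f_1=\frac{|Y+2/n|}{n-1+2/n},\qquad f_i=\frac{n+2\varepsilon_1\varepsilon_i}{n+2}\quad(i>1).$$
Hence $\sqrt n\,\big(T-\frac{n(n-1)}{n+2}\big)$ converges to $2Z+|Z|$.

**Example 3.** (*The range in Theorem 2(b) is sharp*) Fix $r$ and place $r$ well-separated clusters of $k+1$ points on a line, so that $k\sim n/r$. All nonzero weights equal $1/(k+1)$, so both conditions of [14] hold. Here $T$ is the sum over clusters of the absolute label totals. Hence $T/\sqrt{k+1}$ converges to $|Z_1|+\dots+|Z_r|$.

**Example 4.** (*For a general metric, $k=o(n)$ is not enough*) Let $k\sim n^{3/4}$. Take $k-1$ hubs and pair up the other instances, called leaves. Set the distance to be 1 between two hubs or two partners, $3/2$ between a hub and a leaf, and 2 otherwise. Then $m_i=n$ for hubs and $m_i=k+1$ for leaves. The two largest weights of every row are equal, so no instance dominates.

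Let $Y$ be the sum of the hub labels. All leaves have the same value $u_i=u\sim n/k$, and they satisfy $f_i=(u/n)(|Y|+O(n^{1/4}))$. Each hub has $\mathbf Ef_i\le\|S_i\|=O(n^{-1/2})$. Since $\sqrt k\sim n^{3/8}$, the ratio $T/(u\sqrt k)$ converges to $|Z|$.

## 7. Conclusions and Further Work

The normal limit of $d^{nnps}$ follows from two properties of its definition. The inverse-degree weights make the accumulated conditional variance concentrate, even when some neighborhoods are very large. The convexity of the absolute value makes all pair coefficients nonnegative, which keeps $\mathbf{Var}\,T$ at least of order $n$. Together they prove the theorem of Liu et al. for every fixed $k$ and every distance function.

Two questions are not settled here. For general distance functions, the largest admissible growth of $k$ lies between the ranges of Theorem 2(a) and Example 4. In addition, the results concern one comparison of two windows, conditional on the pooled sample. The false alarm rate of repeated tests on a sliding window, with estimated mean and variance, needs a separate analysis.
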